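\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Robust regulation and the Beurling--Carleson condition]{Robust regulation of almost periodic signals and the Beurling--Carleson condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which closed sets $E$ of frequencies every absolutely convergent almost periodic signal with frequencies in $E$ can be robustly regulated, if the controller may be designed for the particular signal. The plant is a stabilizable SISO system without zeros on $E$, or at infinity if $E$ is unbounded. Under $L^r$-stability with $r\neq2$, and in particular under BIBO stability, the answer is exactly the Beurling--Carleson sets, and then one controller serves all the signals. Every other set carries a signal that no BIBO stable linear time-invariant loop tracks at any polynomial rate. Under $L^2$-stability, every signal can be regulated separately, whatever $E$ is.
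\end{abstract}

\maketitle

\section{Introduction}

A robustly regulating controller makes the output of a plant follow a reference signal, and continues to do so when the plant is perturbed. For a finite sum of sinusoids, the internal model principle says that the controller needs a pole at each frequency \cite{FW,Vid}. The amplitudes play no role, and any finite set of frequencies that avoids the zeros of a stabilizable plant can be handled.

Signals with infinitely many frequencies have been studied in repetitive control \cite{Hara}, in the state space \cite{HP,Pau} and in the frequency domain \cite{LP}. The frequencies in this literature are typically well separated. For instance, the decay rates for the error in \cite{Pau} are obtained under a uniform gap condition.

Laakkonen and Quadrat \cite{LQ} developed a theory which needs no such structure. They start from an integral domain $A$ of stable transfer functions, and take the signal generator to be any element of its field of fractions $Q(A)$. The generator need not have a coprime factorization, and the controller is designed for this one generator. The theory was extended to multivariable systems in \cite{Laa}. It leads to a question that does not seem to have been raised: \emph{for which sets of frequencies is every almost periodic signal a generator for which the problem can be solved, and does it help the controller to know the amplitudes?}

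We answer this for single-input single-output (SISO) systems, summable amplitudes and a closed set $E$ of frequencies. Our contributions are the following.
\begin{itemize}
\item If $E$ fails the Beurling--Carleson condition, we construct one signal with frequencies in $E$ such that the error of an $L^r$-stable loop, $2<r\le\infty$, never lies in $L^q$ for any $q<r$. This signal is not a fraction of $L^r$-stable transfer functions (Theorem~\ref{thm:obstruction}).
\item For stabilizable plants without zeros on $E$, or at infinity if $E$ is unbounded, we deduce that under $L^r$-stability with $r\ne2$ the signals can be regulated one at a time if and only if one controller regulates all of them, and that this happens exactly for the Beurling--Carleson sets (Theorem~\ref{thm:main}).
\item Under the same assumptions on the plant, we show that $H^\infty$ is an exception. There, knowledge of the amplitudes removes every restriction on $E$ (Theorem~\ref{thm:Hinfty}).
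\end{itemize}

The Beurling--Carleson sets are the boundary zero sets of smooth analytic functions \cite{Car,TW}, and our construction of a controller rests on this classical fact. The main work is in the converse, which does not follow from the theory of zero sets. Stable transfer functions have no prescribed smoothness, and they can vanish on other sets as well; see \cite{Car,KK} and Example~\ref{ex:slow}. The same entropy governs Khrushchev's theorem on the existence of measures with smooth Cauchy transforms; see \cite{LiP} for a statement and for recent $\ell^q$ results. Our problem instead concerns all atomic measures on a set, each of which may be filtered in its own way. We replace a measure by a random sample of it, as in Maurey's empirical method \cite{Pis}. That $L^r$ multipliers with $r\neq2$ cannot oscillate freely on sets of positive measure goes back to Lebedev and Olevski\u{\i} \cite{LO}.

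Section~\ref{sec:problem} fixes the setting. The signal that admits no internal model is constructed in Section~\ref{sec:obstruction}, and the solvability conditions are proved in Section~\ref{sec:solvability}. Section~\ref{sec:examples} gives examples, among them the Riemann zeta function as a reference signal, and Section~\ref{sec:conclusions} concludes.

\section{The problem formulation}\label{sec:problem}

The Hardy spaces $H^2$ and $H^\infty$ are those of the open right half-plane $\C_+$, and scalars are complex. We write $\hat v$ for the Laplace transform of $v$, $\Lap^q$ for the set of Laplace transforms of functions in $L^q(0,\infty)$, and $q'$ for the conjugate exponent. The Poisson kernel is $P_\tau(\omega):=\tau/(\pi(\tau^2+\omega^2))$, $P_0$ is the Dirac measure, and $d\lambda:=P_1(\omega)\,d\omega$.

Let $\W:=\C+\Lap^1$. The characters of this Banach algebra are the evaluations at the points of $\overline{\C_+}\cup\{\infty\}$. For $1\le r<\infty$, let $\M_r$ be the Banach algebra of \emph{$L^r$-stable} transfer functions, that is, of the $f\in H^\infty$ whose boundary function is a Fourier multiplier of $L^r(\R)$. The algebra $\M_\infty:=\M_1$ consists of the Laplace transforms of finite measures, which are the bounded-input bounded-output (BIBO) stable transfer functions. By \cite[Section~2.5]{Gra}, we have $\M_r=\M_{r'}$ and
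\[
\W\subset\M_\infty\subset\M_r\subset\M_u\subset\M_2=H^\infty,\qquad 2\le u\le r\le\infty .
\]
Hence it is enough to consider $r\ge2$.

Throughout, the ring $A$ of stable elements is a subalgebra of $H^\infty$ that contains $\W$ and is a Banach algebra in some norm. Plants $p$ and controllers $c$ belong to $Q(A)$. As in \cite{LQ}, they are not required to be proper.

\begin{definition}[\cite{LQ}]
\begin{enumerate}
\item The controller $c$ \emph{stabilizes} $p$ if the sensitivity $S:=(1-pc)^{-1}$ exists and $S,\,pS,\,cS\in A$.
\item It is \emph{regulating} $p$ with the generator $\Theta$ if $S\Theta,\,pS\Theta\in A$.
\item It is \emph{robustly regulating} if it stabilizes $p$ and regulates every plant that it stabilizes. The \emph{robust regulation problem} is solvable if such a controller exists.
\end{enumerate}
\end{definition}

We use this definition for any analytic function $\Theta$ on $\C_+$. Solvability then forces $\Theta\in Q(A)$. The function $S\Theta$ is the Laplace transform of the error caused by the reference signal $\Theta$. By \cite[Lemma~3.1 and Theorem~3.2]{LQ}, a controller that stabilizes and regulates $p$ is robustly regulating.

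From now on, $E\subset\R$ is closed and nonempty, $E^*$ is its closure in $\R\cup\{\infty\}$, and $d_E(\omega):=\dist(\omega,E)$.

\begin{definition}
\begin{enumerate}
\item The class $\G(E)$ consists of the generators
\[
\Theta(s)=\sum_{k}\frac{a_k}{s-i\omega_k},\qquad \omega_k\in E,\quad \sum_k|a_k|<\infty .
\]
They are the transforms of the signals $\sum_k a_ke^{i\omega_kt}$. We call $\Theta$ \emph{positive} if all $a_k\ge0$.
\item The set $E$ is a \emph{Beurling--Carleson set} if $\int_\R\log^+(1/d_E)\,d\lambda<\infty$.
\item Put $\phi_\omega:=\frac{s-i\omega}{s+1}$ for $\omega\in\R$ and $\phi_\infty:=\frac1{s+1}$. The plant $p$ is \emph{admissible for $E$} if it is stabilizable and
\begin{equation}\label{eq:admissible}
\forall\,\omega\in E^*\quad\exists\,\alpha,\beta\in A:\qquad \alpha\,\phi_\omega-\beta\,p=1 .
\end{equation}
\end{enumerate}
\end{definition}

A compact set is a Beurling--Carleson set exactly when it has measure zero and the lengths $\ell_k$ of its bounded gaps satisfy $\sum\ell_k\log^+(1/\ell_k)<\infty$.

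Condition \eqref{eq:admissible} is what we mean by the absence of zeros. For $p\in\W$ it says that $p(i\omega)\neq0$ on $E^*$. If $E$ is bounded, then by \cite[Theorem~4.6]{LQ} admissibility just means that the problem is solvable for each single sinusoid $1/(s-i\omega)$, $\omega\in E$, so it is a necessary assumption. If $E$ is unbounded, the condition at infinity excludes strictly proper plants.

\section{Signals without an internal model}\label{sec:obstruction}

This section involves no plant, since the obstruction applies to every possible sensitivity. Let $2<r\le\infty$ and $0\ne S\in\M_r$. We want to exclude that
\begin{equation}\label{eq:tracked}
S\Theta\in H^\infty\qquad\text{or}\qquad S\Theta\in\Lap^q\ \text{ for some }1\le q<r .
\end{equation}
Put $F:=S/(s+1)$. In the first case, $F\Theta\in H^2=\Lap^2$. In the second case, Young's inequality gives $F\Theta\in\Lap^{\max(q,2)}$. Moreover, $F=\hat h$, where $h$ is the image of $e^{-t}$ under the multiplier $S\in\M_{r'}$. Thus \eqref{eq:tracked} implies, with a possibly larger $q$, that
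\begin{equation}\label{eq:F}
0\ne F\in\M_r\cap\Lap^{r'},\qquad F\Theta\in\Lap^q,\qquad 2\le q<r\le\infty .
\end{equation}

The function $F$ has to be small near the poles of $\Theta$. The first lemma transfers this smallness to any measure of which the poles are a good sample.

\begin{lemma}\label{lem:sampling}
Let $\Theta\in\G(\R)$ be positive and let \eqref{eq:F} hold. There is a constant $C$ with the following property. Let $\sigma,L>0$, and let $\nu,\rho$ be finite positive measures on $\R$ such that $d\rho\le2\,d\omega$ and $\re\Theta(\sigma+i\omega)\ge L$ on the support of $\nu$. Put
\[
D(t):=e^{-\sigma|t|/2}\int_\R e^{-i\omega t}\,d(\nu-\rho)(\omega),\qquad t\in\R .
\]
Then
\begin{equation}\label{eq:sampling}
\int_\R|F(\sigma+i\omega)|^2\,d\rho(\omega)\le C\left(\|D\|_r+\frac{1+\|D\|_{q'}}{L}\right).
\end{equation}
\end{lemma}

\begin{proof}
Write $F=\hat h$ and $F\Theta=\hat g$. Functions on $(0,\infty)$ are extended by zero. We use the notation
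\[
v_a(t):=e^{-at}v(t),\qquad (v\star w)(t):=\int_\R v(t+\tau)\,\overline{w(\tau)}\,d\tau .
\]
Let $u\in\{r',q\}$, so that $F\in\M_u$. For $b>0$, the Fourier transform of $h_b\in L^1$ is $P_b*F(i\,\cdot)$, an average of translates of $F(i\,\cdot)$. Translation and complex conjugation preserve multiplier norms. Hence $\|v\star h_b\|_u\le M\|v\|_u$, with $M$ independent of $b$ and $v$.

Let $v\in L^u(0,\infty)$. The function $k:=v_\sigma\star h_\sigma$ is integrable, and its Fourier transform is $(\hat v\,\overline F)(\sigma+i\omega)$. Directly from the definition,
\[
e^{\sigma t/2}k=v_{\sigma/2}\star h_{3\sigma/2},\qquad e^{-\sigma t/2}k=v_{3\sigma/2}\star h_{\sigma/2}.
\]
Therefore $\|e^{\sigma|t|/2}k\|_u\le2M\|v\|_u$. Fubini's theorem and H\"older's inequality yield
\begin{equation}\label{eq:bilinear}
\left|\int\hat v\,\overline F\,d(\nu-\rho)\right|
=\left|\int_\R e^{\sigma|t|/2}k(t)\,D(t)\,dt\right|\le2M\|v\|_u\|D\|_{u'} .
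\end{equation}
Here and in the rest of the proof, transfer functions are evaluated at $\sigma+i\omega$.

Taking $v=h$ and $u=r'$ in \eqref{eq:bilinear}, we get
\[
\int|F|^2\,d\rho\le\int|F|^2\,d\nu+C\|D\|_r .
\]
Taking $v=g$ and $u=q$, and using $\hat g\,\overline F=|F|^2\Theta$, we get
\[
L\int|F|^2\,d\nu\le\int|F|^2\re\Theta\,d\nu\le\int|F|^2\re\Theta\,d\rho+C\|D\|_{q'} .
\]
Since $\re\Theta=\pi\sum_ka_kP_\sigma(\omega-\omega_k)$, the last integral is at most $2\pi\|F\|_\infty^2\sum_ka_k$. The two inequalities give \eqref{eq:sampling}.
\end{proof}

The second lemma limits the size of the sets above which a bounded analytic function can be small. We write $\sigma_j:=2^{-j}$ for $j\geq1$.

\begin{lemma}\label{lem:uniqueness}
Let $0<\kappa<1$, and let $B_j\subset\R$ be measurable sets, possibly empty. Assume that there is $n_0$ such that each $x\in\R$ satisfies $\dist(x,B_j)<\sigma_j^\kappa/4$ for at most $n_0$ indices $j$. If $0\ne F\in H^\infty$ and
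\begin{equation}\label{eq:small}
\int_{B_j}|F(\sigma_j+i\omega)|^2\,d\lambda(\omega)\le C\sigma_j^\eta
\end{equation}
for some $C,\eta>0$ and all $j$, then $\sum_jj\,\lambda(B_j)<\infty$.
\end{lemma}

\begin{proof}
We may assume that $|F|\le1$. Fix $x_0\in[2,3]$ with $F(x_0)\ne0$, and put $u_j(\omega):=-\log|F(\sigma_j+i\omega)|\ge0$. We use the standard inequality \cite[Chapter~II]{Gar}
\begin{equation}\label{eq:subharmonic}
\log|F(\sigma+\tau+i\,\cdot)|\le P_\tau*\log|F(\sigma+i\,\cdot)|,\qquad\sigma,\tau>0 .
\end{equation}
Fix $J$. Put $w_J:=u_J$ and $w_j:=u_j-P_{\sigma_j-\sigma_{j+1}}*u_{j+1}$ for $j<J$. By \eqref{eq:subharmonic}, these functions are finite and nonnegative almost everywhere. The semigroup property of the Poisson kernels gives
\begin{equation}\label{eq:layers}
u_j=\sum_{l=j}^JP_{\sigma_j-\sigma_l}*w_l,\qquad j\le J .
\end{equation}
Since $P_b\ge P_1/3$ for $1\le b\le3$, it follows from \eqref{eq:layers} and \eqref{eq:subharmonic} that
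\begin{equation}\label{eq:mass}
\sum_{l\le J}\int w_l\,d\lambda\le3\sum_{l\le J}\int w_lP_{x_0-\sigma_l}
=3\int u_1P_{x_0-\sigma_1}\le-3\log|F(x_0)| .
\end{equation}

Let $0\le\tau\le\sigma_j$. We always have $P_\tau*(1_{B_j}P_1)\le P_{1+\tau}\le2P_1$. Put $\delta:=\sigma_j^\kappa/4$. For $|y|\ge\delta$, we have $P_\tau(y)\le(2\sigma_j/\delta)P_\delta(y)$. Hence, if $\dist(x,B_j)\ge\delta$, then
\[
\bigl(P_\tau*(1_{B_j}P_1)\bigr)(x)\le\frac{2\sigma_j}{\delta}P_{1+\delta}(x)\le16\,\sigma_j^{1-\kappa}P_1(x).
\]
With $C_1:=2n_0+16\sum_j\sigma_j^{1-\kappa}<\infty$, formula \eqref{eq:layers} now gives
\[
\sum_{j\le J}\int_{B_j}u_j\,d\lambda
=\sum_{l\le J}\int w_l\sum_{j\le l}P_{\sigma_j-\sigma_l}*(1_{B_j}P_1)
\le C_1\sum_{l\le J}\int w_l\,d\lambda .
\]
By \eqref{eq:mass}, this is bounded independently of $J$.

Finally, \eqref{eq:small} and Chebyshev's inequality show that $u_j\ge\frac{\eta\log2}{4}\,j$ on $B_j$ outside a set of $\lambda$-measure at most $C\sigma_j^{\eta/2}$. As $\sum_jj\,\sigma_j^{\eta/2}<\infty$, the claim follows.
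\end{proof}

We can now prove the first main result. The generator is chosen before $S$, $q$ and $r$, so the loop may depend on the signal in any way.

\begin{theorem}\label{thm:obstruction}
If $E$ is not a Beurling--Carleson set, then there is a positive $\Theta\in\G(E)$ such that, for all $2<r\le\infty$ and all $0\ne S\in\M_r$,
\[
S\Theta\notin H^\infty\qquad\text{and}\qquad S\Theta\notin\Lap^q\ \text{ for all }1\le q<r .
\]
In particular, $\Theta\notin Q(\M_r)$ for every $r\neq2$.
\end{theorem}

\begin{proof}
We first construct $\Theta$. Fix rational numbers $\gamma,\kappa\in(0,1)$ and an even integer $m\ge2$. For $j\ge1$, put
\[
U_j:=\{\omega: d_E(\omega)\le\sigma_j^\kappa\},\qquad \rho_j:=\lambda|_{U_j},\qquad K_j:=\lceil\sigma_j^{-2\gamma}\rceil .
\]
Draw $K_j$ independent points $\xi_{j,k}$ with distribution $\lambda$. Let $\nu_j$ put the mass $1/K_j$ at each of them that lies in $U_j$. For fixed $t$, the quantity
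\[
\Delta_j(t):=\int e^{-i\omega t}\,d(\nu_j-\rho_j)(\omega)
\]
is the average of $K_j$ independent centered random variables bounded by $2$. In the expansion of $|\Delta_j(t)|^m$, only the terms in which no index occurs exactly once have nonzero expectation. Hence $\mathbb E|\Delta_j(t)|^m\le C_mK_j^{-m/2}$. We may therefore fix the points so that
\[
\int_\R|\Delta_j(t)|^m\,\frac{\sigma_j}4e^{-\sigma_j|t|/2}\,dt\le C_m\sigma_j^{\gamma m}.
\]
The weight in this integral is a probability density. By H\"older's inequality, $D_j:=e^{-\sigma_j|t|/2}\Delta_j$ satisfies
\begin{equation}\label{eq:discrepancy}
\|D_j\|_u\le4\,C_m^{1/m}\,\sigma_j^{\gamma-1/u},\qquad1\le u\le m .
\end{equation}
For $\xi_{j,k}\in U_j$, let $\omega_{j,k}$ be a point of $E$ nearest to it, and set
\[
\Theta_{\gamma,\kappa,m}(s):=\sum_{j\ge1}\frac1{j^2K_j}\sum_{k:\,\xi_{j,k}\in U_j}\frac1{s-i\omega_{j,k}} .
\]
Its amplitudes have sum at most $2$. Enumerate these countably many generators as $\Theta_1,\Theta_2,\dots$, and define $\Theta:=\sum_n2^{-n}\Theta_n$. This is a positive element of $\G(E)$.

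Suppose now that \eqref{eq:tracked} holds for some $r>2$ and $0\neq S\in\M_r$. Since the algebras $\M_r$ decrease with $r$, we may assume that $r<\infty$. Let $F$ and $q$ be as in \eqref{eq:F}. Choose the parameters so that
\begin{equation}\label{eq:parameters}
\frac1r<\gamma<\frac1q,\qquad 2(1-\kappa)<\frac1q-\gamma,\qquad m\ge r .
\end{equation}
Every term of $\Theta$ has nonnegative real part. Keeping only the term attached to $\xi_{j,k}\in U_j$, we obtain
\[
\re\Theta(\sigma_j+i\xi_{j,k})\ge\frac{2^{-n}}{j^2K_j}\cdot\frac{\sigma_j}{\sigma_j^2+\sigma_j^{2\kappa}}
\ge2^{-n-2}j^{-2}\sigma_j^{2\gamma+1-2\kappa},
\]
where $n$ is the index of the chosen triple. Apply Lemma~\ref{lem:sampling} to $\sigma_j$, $\nu_j$ and $\rho_j$. By \eqref{eq:discrepancy}, and since $\gamma<1/q\le1/q'$,
\[
\int_{U_j}|F(\sigma_j+i\omega)|^2\,d\lambda
\le C\left(\sigma_j^{\gamma-1/r}+j^2\sigma_j^{1/q-\gamma-2(1-\kappa)}\right).
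\]
By \eqref{eq:parameters}, the right-hand side is $O(\sigma_j^\eta)$ for some $\eta>0$.

Since $E\subset U_j$, Fatou's lemma shows that the boundary function of $F$ vanishes almost everywhere on $E$. As $F\ne0$, we get $\lambda(E)=0$. Next, put $B_j:=U_j\setminus U_{j+1}$. If $\dist(x,B_j)<\sigma_j^\kappa/4$, then $\frac14\sigma_j^\kappa<d_E(x)<\frac54\sigma_j^\kappa$. The number of such $j$ is bounded independently of $x$, so Lemma~\ref{lem:uniqueness} applies. Therefore
\[
\int\log^+\frac1{d_E}\,d\lambda\le\log2+\log2\sum_j(j+1)\,\lambda(B_j)<\infty ,
\]
contrary to the assumption on $E$.
\end{proof}

\begin{remark}
Only positivity and lower bounds for $\re\Theta$ were used, so any positive generator may be added to $\Theta$. In particular, if $E=-E$, the signal can be taken to be a real cosine series.
\end{remark}

\section{Solvability of the robust regulation problem}\label{sec:solvability}

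To construct controllers, we look for a stable denominator $\theta$ of the generator and use $\theta^{-1}$ as the internal model. The controller in the next lemma is the one in the proof of \cite[Theorem~4.6]{LQ}.

\begin{lemma}\label{lem:controller}
Let $p$ be admissible for $E$, and let $0\ne\theta\in A$. Assume that every character of $A$ that annihilates $\theta$ also annihilates $\phi_\omega$ for some $\omega\in E^*$. Then there is a stabilizing controller with $S,\,pS\in\theta A$. It is robustly regulating with every generator $\Theta$ such that $\theta\Theta\in A$.
\end{lemma}

\begin{proof}
Consider the ideal $I:=A\cap pA$. By \eqref{eq:admissible}, $\phi_\omega A+I=A$ for all $\omega\in E^*$. Hence no character annihilates both $\theta$ and $I$, and there are $\alpha,\beta\in A$ with $\alpha\theta-\beta p=1$. If $\alpha=0$, we replace $(\alpha,\beta)$ by $(1,(1-\theta)\beta)$. Thus we may assume that $\alpha\ne0$.

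Let $c_0$ stabilize $p$, and put $a:=(1-pc_0)^{-1}$ and $b:=c_0a$. Then $a,b,pa\in A$ and $a-pb=1$. For
\[
c:=\frac{\beta+\alpha\theta b}{\alpha\theta a}
\]
we find $S=\alpha\theta a$, $pS=\alpha\theta\,(pa)$ and $cS=\beta+\alpha\theta b$. So $c$ is stabilizing. If $\theta\Theta\in A$, it is regulating, and hence robustly regulating.
\end{proof}

For a Beurling--Carleson set, all the generators have a common denominator.

\begin{lemma}\label{lem:denominator}
If $E$ is a Beurling--Carleson set, then there is $\theta\in\W$ whose zero set in $\overline{\C_+}\cup\{\infty\}$ is $iE^*$ and such that $(s+1)\,\theta\,\Theta\in\W$ for all $\Theta\in\G(E)$.
\end{lemma}

\begin{proof}
Let $z(s):=\frac{s-1}{s+1}$, $z_\omega:=z(i\omega)$ and $z_\infty:=1$. The map $\omega\mapsto z_\omega$ carries $\lambda$ to normalized arc length on the unit circle. For real $x$ and $\omega$,
\[
|z_x-z_\omega|=\frac{2|x-\omega|}{\sqrt{(1+x^2)(1+\omega^2)}}\ge\frac{\min(1,|x-\omega|)}{1+x^2}.
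\]
Hence the logarithm of the distance to the closed set $Z:=\{z_\omega:\omega\in E^*\}$ is integrable on the circle. For such a set, \cite[Theorem~3.3]{TW} provides a function $\psi$, analytic in the unit disc and $C^\infty$ on its closure, whose zero set in the closed disc is $Z$. Put $\theta:=\psi\circ z$.

Let $\varphi$ be analytic in the disc and $C^1$ on its closure. Then $\Phi:=\varphi\circ z-\varphi(1)$ and $\Phi'$ are both bounded by $2\|\varphi'\|_\infty/|s+1|$ on $\C_+$. By the Paley--Wiener theorem, $\Phi=\hat v$ with $\|(1+t)v\|_2\le C\|\varphi'\|_\infty$. The Cauchy--Schwarz inequality then gives $\|\varphi\circ z\|_\W\le C\|\varphi\|_{C^1}$. In particular, $\theta\in\W$. For $\omega\in E$, we have $\psi(z_\omega)=0$, and therefore
\[
\frac{(s+1)\,\theta(s)}{s-i\omega}=\frac2{1+i\omega}\cdot\frac{\psi(z)}{z-z_\omega}
=\frac2{1+i\omega}\int_0^1\psi'\bigl(z_\omega+\tau(z-z_\omega)\bigr)\,d\tau .
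\]
These functions have $\W$-norm at most $C\|\psi\|_{C^2}$, uniformly in $\omega$. Multiplying by the amplitudes and summing completes the proof.
\end{proof}

The second main result answers the question of the introduction for $r\ne2$. It applies, for example, to $A=\W$ and to $A=\M_r$.

\begin{theorem}\label{thm:main}
Let $A\subset\M_r$ with $2<r\le\infty$, and let $p$ be admissible for $E$. The following are equivalent.
\begin{enumerate}[(i)]
\item $E$ is a Beurling--Carleson set.
\item One controller is robustly regulating with every $\Theta\in\G(E)$.
\item For every $\Theta\in\G(E)$, the robust regulation problem is solvable.
\item $\G(E)\subset Q(A)$.
\item For every $\Theta\in\G(E)$, there are a stabilizing controller and an exponent $1\le q<r$ such that $S\Theta\in\Lap^q$.
\end{enumerate}
In that case, the controller in {\rm(ii)} can be chosen so that $S\Theta\in\Lap^q$ for all $\Theta\in\G(E)$ and all $r'\le q\le r$.
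\end{theorem}

\begin{proof}
Assume (i), and take $\theta$ from Lemma~\ref{lem:denominator}. A character of $A$ restricts to a point evaluation on $\W$. If it annihilates $\theta$, the point is $i\omega$ with $\omega\in E^*$, so it annihilates $\phi_\omega$. Since $\theta\Theta\in\W$ for all $\Theta\in\G(E)$, Lemma~\ref{lem:controller} gives (ii). Moreover, $f:=(S/\theta)\,(s+1)\,\theta\,\Theta$ belongs to $A\subset\M_r$. Thus $S\Theta=f/(s+1)$ is the transform of the image of $e^{-t}$ under the multiplier $f$, and it lies in $\Lap^q$ for $r'\le q\le r$. This proves (v) and the last assertion.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. If (i) fails, the generator of Theorem~\ref{thm:obstruction} violates both (iv) and (v).
\end{proof}

For BIBO stability, this leaves a gap in the possible decay of the error.

\begin{corollary}\label{cor:BIBO}
Let $A\subset\M_\infty$, and let $p$ be admissible for $E$. If $E$ is a Beurling--Carleson set, then one stabilizing controller makes the error integrable for every signal in $\G(E)$. Otherwise, there is a signal in $\G(E)$ for which no stabilizing controller gives an error that is $O(t^{-\varepsilon})$ for any $\varepsilon>0$.
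\end{corollary}

\begin{proof}
The first claim is the case $q=1$ of the last assertion of Theorem~\ref{thm:main}. The error of a BIBO stable loop is bounded. If it is also $O(t^{-\varepsilon})$, it lies in $L^q$ for some finite $q$. So the second claim follows from Theorem~\ref{thm:obstruction}.
\end{proof}

We close the section by showing that the assumption $r\neq2$ cannot be dropped.

\begin{theorem}\label{thm:Hinfty}
Let $A=H^\infty$, and let $p$ be admissible for $E$. Then the robust regulation problem is solvable for every $\Theta\in\G(E)$. One controller solves it for all $\Theta\in\G(E)$ if and only if $E$ is a Beurling--Carleson set.
\end{theorem}

\begin{proof}
Write $\Theta=\Theta_0+i\Theta_1-\Theta_2-i\Theta_3$ with positive $\Theta_l\in\G(E)$, and put
\[
\theta:=\prod_{l=0}^3\frac1{1+\Theta_l}.
\]
Since $\re\Theta_l\ge0$, both $\theta$ and $\theta\Theta$ belong to $H^\infty$. Furthermore, $|\theta(s)|\ge(1+C/\dist(s,iE))^{-4}$. By the corona theorem \cite[Chapter~VIII]{Gar}, every character of $H^\infty$ is the limit of the evaluations along a net in $\C_+$. If the character annihilates $\theta$, then $\dist(s,iE)\to0$ along this net. A subnet converges to some $i\omega$ with $\omega\in E^*$, so the character annihilates $\phi_\omega$. Lemma~\ref{lem:controller} proves the first claim.

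If $E$ is a Beurling--Carleson set, a common controller is obtained as in Theorem~\ref{thm:main}. Conversely, let $S\Theta\in H^\infty$ for all $\Theta\in\G(E)$. By the closed graph theorem, the map from the amplitudes in $\ell^1(E)$ to $S\Theta\in H^\infty$ is bounded. Thus $|S(s)|\le C|s-i\omega|$ for all $\omega\in E$, and $|S(ix)|\le C\,d_E(x)$ for almost all real $x$. Since $S\ne0$, the function $\log|S(i\,\cdot)|$ is $\lambda$-integrable. Hence $E$ is a Beurling--Carleson set.
\end{proof}

\section{Examples}\label{sec:examples}

The first example locates the threshold for a delay system. The second shows that the obstruction can occur even when all the signals can be tracked asymptotically. The third gives an explicit signal that no BIBO stable loop tracks at a polynomial rate.

\begin{example}
Let $p:=e^{-s}/(s+1)\in\W$ and $E:=\{0\}\cup\{(\log k)^{-a}:k\ge2\}$ with $a>0$. The plant is admissible. The gaps of $E$ are comparable to $k^{-1}(\log k)^{-1-a}$, so $E$ is a Beurling--Carleson set exactly when $\sum k^{-1}(\log k)^{-a}<\infty$. Over $\M_r$ with $r\ne2$, the problem is therefore solvable for every $\Theta\in\G(E)$ if and only if $a>1$. Over $H^\infty$, this holds for all $a>0$.
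\end{example}

\begin{example}\label{ex:slow}
Let $A:=\W$ and $p:=1$. Fix a smooth compactly supported $\chi$ that equals $1$ on $[0,1]$. Start with $f_0:=s/(s+1)$, $E_0:=\{0\}$ and $T_0:=1$. Suppose that $f_{j-1}\in1+\Lap^1$ vanishes on $iE_{j-1}$, where $0\in E_{j-1}\subset\frac{2\pi}{T_{j-1}}\Z$.

The function $\chi(\omega/\ell)f_{j-1}(i\omega)$ is the Fourier transform of some $v\in L^1(\R)$. Since $f_{j-1}(0)=0$, continuity of translation in $L^1$ gives $\|v\|_1\to0$ as $\ell\to0$. Fix $\ell=\ell_j<2^{-j}$ with $\|v\|_1<2^{-j}$. Choose an integer multiple $T_j$ of $T_{j-1}$ with $\ell_j\log(T_j/2\pi)\ge j$, and put
\[
w(t):=1_{[0,T_j)}(t)\sum_{n\in\Z}v(t+nT_j),\qquad f_j:=f_{j-1}-\hat w .
\]
Then $\|w\|_1<2^{-j}$. For $\omega\in\frac{2\pi}{T_j}\Z$, we have $f_j(i\omega)=(1-\chi(\omega/\ell_j))f_{j-1}(i\omega)$. So $f_j$ vanishes on $iE_j$, where $E_j:=E_{j-1}\cup\bigl([0,\ell_j]\cap\frac{2\pi}{T_j}\Z\bigr)$.

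The set $E:=\bigcup_jE_j$ is compact and accumulates only at $0$. It is not a Beurling--Carleson set, because $d_E\le2\pi/T_j$ on $[0,\ell_j]$. The $f_j$ converge in $\W$ to a function $f=1+\hat h$ that vanishes on $iE$. The controller $c:=1-1/f$ is stabilizing, with $S=f$. For every signal in $\G(E)$, its error satisfies
\[
|e(t)|=\Bigl|\sum_ka_ke^{i\omega_kt}\int_t^\infty h(\tau)e^{-i\omega_k\tau}\,d\tau\Bigr|\le\sum_k|a_k|\int_t^\infty|h|\longrightarrow0 .
\]
Nevertheless, by Corollary~\ref{cor:BIBO}, for one of these signals no stabilizing controller achieves a polynomial rate.
\end{example}

\begin{example}
Consider the reference signal $\zeta(2-it)$, whose generator is
\[
\Theta(s)=\sum_{k\ge1}\frac{k^{-2}}{s-i\log k}.
\]
For $p=1$, it can be robustly regulated over $H^\infty$ by Theorem~\ref{thm:Hinfty}. We show that there are no $0\ne S\in\M_\infty$ and $q<\infty$ with $S\Theta\in\Lap^q\cup H^\infty$.

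Otherwise, \eqref{eq:F} holds with $r=\infty$. Fix an integer $b>2q$. For $N=2^n$, $n\geq1$, let $\sigma:=N^{-b}=\sigma_{bn}$. Let $\nu$ put the mass $1/N$ at each point $\log k$ with $N<k\le2N$, and let $\rho$ have the density $e^\omega/N\in[1,2]$ on $B_{bn}:=[\log N,\log2N]$. Lemma~\ref{lem:sampling} applies with $L=(4N^2\sigma)^{-1}$ and
\[
D(t)=\frac{e^{-\sigma|t|/2}}N\left(\sum_{N<k\le2N}k^{-it}-\int_N^{2N}x^{-it}\,dx\right).
\]
The trivial bound $\|D\|_{q'}\le C\sigma^{-1/q'}$ gives $(1+\|D\|_{q'})/L\le CN^{2-b/q}$.

It remains to estimate $\|D\|_\infty$. For $|t|\le N^{1/2}$, comparing the sum with the integral gives $|D(t)|\le|t|/N\le N^{-1/2}$. For $|t|\ge N^{2b}$, we have $|D(t)|\le2e^{-N^b/2}$. In the remaining range, the integral is at most $3N^{1/2}$ in modulus, and the sum is $O(N^{1-\eta})$ for some $\eta=\eta(b)>0$. The last bound is van der Corput's $l$th derivative test \cite[Theorem~5.13]{Tit}, with $l\ge2$ chosen so that $N^{-3/2}\le|t|N^{-l}\le N^{-1/2}$.

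Thus the right-hand side of \eqref{eq:sampling} is bounded by a constant times a negative power of $N$. Taking $B_j$ empty when $b$ does not divide $j$, we obtain \eqref{eq:small}. Lemma~\ref{lem:uniqueness} gives $\sum_nn\,\lambda(B_{bn})<\infty$. This is false, since $\lambda(B_{bn})$ is comparable to $n^{-2}$.
\end{example}

\section{Concluding remarks}\label{sec:conclusions}

The algebra of robust regulation is the same over every ring, but the assumption that the generator is a fraction of stable elements depends strongly on the ring. For almost periodic signals with summable amplitudes, it always holds over $H^\infty$. Over $\M_r$ with $r\neq2$, it holds for all signals with frequencies in $E$ exactly when $E$ is a Beurling--Carleson set. For admissible plants, nothing else is needed for solvability.

Two questions remain. For $2<r<\infty$, we do not know whether Theorem~\ref{thm:obstruction} extends to finite exponents $q\ge r$. Also, our positive results do not cover strictly proper plants together with unbounded frequency sets, for which weaker notions of stability such as those of \cite{LP,Pau} are appropriate.

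\end{document}
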